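# A Polylogarithmic Limit of the High-Frequency Curse in Linear Frequency Principle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks tend to fit low frequencies first. For the linear frequency principle (LFP) model in dimension $d$, Luo, Ma, Wang, Xu and Zhang showed that this is the price of well-posedness: if the learning rate of frequency $\xi$ decays more slowly than $|\xi|^{-d}$, the interpolant degenerates. A well-posed model therefore needs training time at least of order $k^d$ to learn frequency $k$. We determine how much of this curse remains when the cost is counted in gradient steps.

We construct one well-posed LFP model and one sequence of step sizes for which gradient descent learns all frequencies up to $k$ in $O((\log k)^4)$ steps. This holds for every $k$ and every data density on the torus between two given positive bounds. The exponent $4$ is optimal: for any positive, non-constant Lipschitz density, no well-posed model with a radially non-increasing rate has a smaller exponent, even under conjugate gradients. We also find the optimal number of steps when the decaying rate is confined between two power laws, and show that $k^{d+o(1)}$ samples and $k^{o(1)}$ steps suffice simultaneously.

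## 1 Introduction

The order in which a neural network acquires the components of its target affects both its generalization and its training cost. The frequency principle (F-Principle), or spectral bias, says that low frequencies come first (Xu et al., 2020; Rahaman et al., 2019). For wide two-layer networks, the LFP model makes this quantitative by assigning a learning rate $\gamma(\xi)^2$ to each frequency $\xi$ (Luo et al., 2020).

Luo et al. (2021) asked how slowly this rate may decay. For $\gamma(\xi)^2=\langle\xi\rangle^{-\alpha}$, they proved that the associated variational problem has a solution when $\alpha>d$ and has none for non-zero labels when $\alpha<d$. They concluded that the difficulty of learning high frequencies is intrinsic to the model. For gradient flow this is so: a well-posed model needs time at least of order $k^d$ to learn frequency $k$.

The cost of an algorithm, however, is its number of gradient evaluations. Does well-posedness force this number to be polynomial in $k$ as well? We show that it does not, and we identify what it does force.

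| Requirement on $\gamma(\xi)^2$ | Optimal number of steps for frequencies up to $k$ |
|---|---|
| Well-posedness only | $O((\log k)^4)$, and no smaller exponent |
| Between $\langle\xi\rangle^{-\beta}$ and $\langle\xi\rangle^{-\alpha}$ up to constants, $\beta>\alpha>d$ | $\exp\Big((1+o(1))\dfrac{(\log\log k)^2}{2\log(\beta/\alpha)}\Big)$ |
| Comparable to $\langle\xi\rangle^{-\alpha}$, $\alpha>d$ | $O(k^c)$ for any prescribed $c>0$, but never $k^{o(1)}$ |

The upper bounds use plain gradient descent. The model and the step sizes are fixed before $k$, the target and the density are chosen, and the loss never exceeds its initial value. The lower bounds allow arbitrary linear combinations of past gradients, with coefficients that may depend on all three.

Our examples have staircase rates, whose spectra consist of separated bands. Crossing a gap multiplies the number of steps by the logarithm of the ratio across it. Narrow stairs produce many such factors, while wide stairs make the first frequency on each stair expensive. The best compromise gives the exponent $4$. The main work is to show that every well-posed model faces this compromise.

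Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Section 5 states the main results, Section 6 treats finite training data, and Section 7 concludes. The proofs are in the appendix.

## 2 Related Works

Frequency-dependent convergence rates of wide networks were computed by Basri et al. (2019) and Luo et al. (2020). Basri et al. (2020) related the local rate to the local data density, an effect that our lower bound exploits. Wang and Gu (2026) bound learning times for finite linear classes at a constant step size. Ma and Belkin (2017) study the limited reach of kernel gradient descent and extend it with a data-dependent preconditioner. Velikanov and Yarotsky (2022) give tight worst-case rates for step-size schedules, momentum and conjugate gradients under power-law spectral conditions. Those rates are all power laws.

Clustered spectra are known to help iterative methods (Axelsson and Lindskog, 1986). Nested, cyclic and fractal step sizes appear in Gear and Kevrekidis (2003), Oymak (2021), Agarwal et al. (2021) and Goujaud et al. (2022). The closest work is Kelner et al. (2022). Our schedule is a version of their Big-Step-Little-Step recursion with infinitely many scales. Their Theorem 1.7 is a lower bound involving the product of the logarithmic gaps, and our Lemma 1(iii) is a variant of it with an elementary proof.

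In their theorem the bands are prescribed, and the hard objective is chosen freely. Here the operator is a given Fourier multiplier composed with a given density, and only a band-limited target can be chosen. We must prove that bands are present, and then optimize over all well-posed multipliers. The last step leads to the online bidding problem, whose optimal deterministic ratio is $4$ (Chrobak et al., 2008). The reduction to geometric sequences in Lemma 5 is a standard idea from search games (Gal, 1980).

## 3 Notations

We work with real functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. This corresponds to a uniform frequency mesh, as in the computations of Luo et al. (2021). We write $\hat g(\xi)$, $\xi\in\mathbb Z^d$, for Fourier coefficients, $\|g\|$ for the $L^2$ norm, and $\langle k\rangle=(1+k^2)^{1/2}$. The space $B_k$ consists of the functions with frequencies in $\{|\xi|\le k\}$, and $\Pi_k$ is the Fourier projection onto it.

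Fix $0<a<1<b$ and an accuracy $\varepsilon\in(0,1)$. Let $\mathcal D(a,b)$ be the set of probability densities with $a\le\rho\le b$, and put $\|g\|_\rho^2=\int g^2\,d\rho$.

A *rate* is a non-increasing function $w:[0,\infty)\to(0,\infty)$, with $\gamma(\xi)^2=w(|\xi|)$. It defines a Hilbert space $H_w$ with norm
$$\|g\|_w^2=\sum_{\xi}\frac{|\hat g(\xi)|^2}{w(|\xi|)}.$$
The Fourier multiplier with symbol $w(|\xi|)$ is denoted by $W$. Positive constants $c,C$ may change from line to line. They never depend on the frequency, the number of steps or the sample size.

## 4 Step Complexity of the LFP Model

### 4.1 Motivation: Well-posedness and Training Time

The Fourier-domain variational problem is
$$\min\|h\|_w^2\quad\text{subject to}\quad h(x_i)=y_i,\quad i=1,\dots,n,\tag{1}$$
over functions with summable Fourier coefficients. Call $w$ *well-posed* if $\sum_\xi w(|\xi|)<\infty$.

This is exactly the condition for (1) to be solvable for all data at distinct points. If the sum is finite, point evaluations are continuous on $H_w$, so a minimizer exists. If it is infinite, the infimum for one data point is $y_1^2/\sum_\xi w(|\xi|)=0$, which is not attained for $y_1\ne0$. For $w(k)=\langle k\rangle^{-\alpha}$ we recover the condition $\alpha>d$.

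Given a data distribution $\rho$ and a target $f$, the LFP dynamics is
$$\partial_t h=-A(h-f),\qquad Ag=W(\rho g).$$
It is gradient flow for the loss $\frac12\|h-f\|_\rho^2$ in the outer weights of the network
$$h(x)=\sum_\xi\gamma(\xi)\big(c_\xi\cos2\pi\xi\cdot x+c'_\xi\sin2\pi\xi\cdot x\big).$$

For $\rho\in\mathcal D(a,b)$, the operator $A$ is compact, self-adjoint, positive and injective on both $L^2(\rho)$ and $H_w$, and $\langle Ag,g'\rangle_w=\langle g,g'\rangle_\rho$. Let $s_1\ge s_2\ge\cdots$ be its eigenvalues, with eigenfunctions $\varphi_l$ orthonormal in $L^2(\rho)$. List the numbers $w(|\xi|)$ as $w_1\ge w_2\ge\cdots$. The identity above and the min–max principle for $\|g\|_\rho^2/\|g\|_w^2$ give
$$\|g\|_w^2=\sum_l\frac{\langle g,\varphi_l\rangle_\rho^2}{s_l},\qquad aw_l\le s_l\le bw_l.\tag{2}$$

For an integer $k\ge1$, at most $\#\{\xi:|\xi|<k\}<\dim B_k$ eigenvalues exceed $bw(k)$. Hence
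$$\text{some }f_0\in B_k\text{ with }\|f_0\|_\rho=1\text{ involves only eigenvalues }s_l\le bw(k).\tag{3}$$
Gradient flow from zero needs time at least $\log(1/\varepsilon)/(bw(k))$ to learn $f_0$. Summability and monotonicity imply $k^dw(k)\to0$, so this time grows faster than $k^d$.

### 4.2 Formulation in Terms of Gradient Steps

Gradient descent with a schedule $(\eta_t)$ reads
$$h_{t+1}=h_t-\eta_tA(h_t-f),\qquad h_0=0.\tag{4}$$
We say that a rate and a schedule *learn frequency $k$ within $N$ steps* if
$$\|h_t-f\|_\rho\le\varepsilon\|f\|_\rho\quad\text{for all }\rho\in\mathcal D(a,b),\ f\in B_k,\ t\ge N.$$

For lower bounds we allow every method whose iterates and query points are linear combinations of the gradients already computed. This includes momentum, line searches and conjugate gradients. After $t$ gradients, such a method satisfies $f-h_t=p(A)f$ for some $p$ in
$$\mathcal P_t=\{p\in\mathbb R[s]:\deg p\le t,\ p(0)=1\}.$$
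For fixed $w$ and $\rho$, define
$$T(k)=\min\big\{t:\ \text{each }f\in B_k\text{ admits }p\in\mathcal P_t\text{ with }\|p(A)f\|_\rho\le\varepsilon\|f\|_\rho\big\}.$$
This number is finite and non-decreasing in $k$. The polynomial is allowed to depend on the target.

**Problem 1.** How slowly can $T(k)$ grow when $w$ is well-posed?

Without well-posedness there is no obstruction, since $w\equiv1$ learns all frequencies in a bounded number of steps.

## 5 The Critical Number of Steps

### 5.1 Upper Bound: Staircase Rates

Fix $\alpha>d$ and radii $1\le k_1<k_2<\cdots\to\infty$, and put $\lambda_j=k_j^{-\alpha}$. The associated *staircase rate* equals $\lambda_1$ on $[0,k_1]$ and $\lambda_j$ on $(k_{j-1},k_j]$. It is well-posed because $w(k)\le\min(1,k^{-\alpha})$. Set
$$\theta=1-\frac ab,\qquad L_j=1+\Big\lceil\frac{2b}a\log\frac{\lambda_j}{\lambda_{j+1}}\Big\rceil.$$

The cycle $\mathcal C_1$ is the single step $1/(b\lambda_1)$. The cycle $\mathcal C_{j+1}$ consists of $L_j$ copies of $\mathcal C_j$, followed by the single step $1/(b\lambda_{j+1})$. Each cycle is an initial segment of the next, so together they define one infinite schedule. The length $N_j$ of $\mathcal C_j$ satisfies $N_{j+1}=L_jN_j+1$, whence
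$$N_j\le\prod_{i<j}\Big(3+\frac{2\alpha b}a\log\frac{k_{i+1}}{k_i}\Big).\tag{5}$$

**Proposition 1 (nested cycles).** For every $\rho\in\mathcal D(a,b)$ and $f\in B_{k_j}$, this schedule satisfies $\|h_t-f\|_\rho\le\|f\|_\rho$ for all $t$. For every integer $r\ge1$ and all $t\ge rN_j$,
$$\|h_t-f\|_\rho^2\le\frac ba\max\Big(\theta^{2r},\frac{\lambda_{j+1}}{\lambda_j}\Big)\|f\|_\rho^2.$$

Taking $\log k_{j+1}$ proportional to $(\log k_j)^2$ gives the following result.

**Theorem 1 (polylogarithmic learning).** For every $\alpha>d$ there are a well-posed rate $w(k)\le\min(1,k^{-\alpha})$ and a schedule of positive step sizes that learn every frequency $k\ge3$ within
$$\Big\lceil\frac b{2a}\log\frac b{a\varepsilon^2}\Big\rceil(\log k)^4$$
steps.

### 5.2 Lower Bound: Arbitrary Rates

Write $\ell(k)=\log(1/w(k))$. The next proposition is a converse of (5) that assumes no staircase structure. It uses the auxiliary condition

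> **(F)** For all large integers $k$, the numbers $\ell(0),\ell(1),\dots,\ell(k)$ can be covered by at most $k^{1/4}$ intervals of unit length.

Lemma 3 shows that (F) holds automatically if $T(k)$ is polylogarithmic.

**Proposition 2 (product inequality).** Let $w$ be well-posed and satisfy (F), and let $\rho$ be a positive, non-constant Lipschitz density. There are a constant $C$ and numbers $\ell_m\in[\ell(2^m),\ell(2^{m+1})]$ such that
$$Ct\ \ge\ \big(\ell_M-\ell_{m_J}-C\log t\big)\prod_{i=1}^{J-1}\Big(1+\frac{\ell_{m_{i+1}}-\ell_{m_i}}C\Big)\tag{6}$$
for all integers $M\ge2$, $t\ge\max(T(2^{M+1}),M)$ and $C\log t\le m_1<\dots<m_J<M$.

Well-posedness forces $\ell_m$ to grow at least linearly. Optimizing (6) under this constraint gives the main lower bound.

**Theorem 2 (critical exponent).** For every well-posed rate, every positive, non-constant Lipschitz density and every $\varepsilon\in(0,1)$,
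$$\limsup_{k\to\infty}\frac{\log T(k)}{\log\log k}\ge4.$$

**Remark 1.** The upper limit cannot be replaced by a lower limit, since the rate of Theorem 1 has $T(k_j)=O((\log k_j)^2)$. The density must also be non-constant. For $\rho\equiv1$, the polynomial $\prod_{i\le j}(1-s/\lambda_i)$ learns $B_{k_j}$ exactly in $j$ steps, however fast the radii grow.

The last example requires perfectly tuned step sizes. If the method is fixed in advance and tolerates a small error in the overall learning rate, the lower bound needs no Fourier structure.

**Theorem 3 (arbitrary kernels).** Let $A$ be a positive semidefinite trace-class operator on a real Hilbert space. Let $V_1\subset V_2\subset\cdots$ be subspaces with $\dim V_k\ge k$, and let $\omega>1$. Suppose that real polynomials $p_k$ with $p_k(0)=1$ satisfy
$$\|p_k(vA)f\|\le\varepsilon\|f\|\qquad\text{for all }f\in V_k,\ v\in[1,\omega].$$
Then $\limsup_{k\to\infty}\log(\deg p_k)/\log\log k\ge4$.

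With $V_k=B_k$ and a positive density, this covers every architecture in the linear regime whose tangent kernel is continuous on $\mathbb T^d$. The exponent is again attained. Indeed, the proof of Theorem 1 does not use $\int\rho=1$, so it applies to $v\rho$ after $b$ is replaced by $\omega b$.

### 5.3 Prescribed Decaying Rate

For $d<\alpha\le\beta$, let $\mathcal W(\alpha,\beta)$ be the class of rates with
$$c\langle k\rangle^{-\beta}\le w(k)\le C\langle k\rangle^{-\alpha}$$
for some $c,C>0$. For such rates, $H^{\beta/2}\subset H_w\subset H^{\alpha/2}$.

**Theorem 4 (power-law envelopes).** In the lower bounds below, $\rho$ is any positive, non-constant Lipschitz density.

(i) If $\alpha<\beta$, every $w\in\mathcal W(\alpha,\beta)$ satisfies
$$T(k)\ge\exp\Big((1-o(1))\frac{(\log\log k)^2}{2\log(\beta/\alpha)}\Big).$$
Some staircase rate in this class, with its schedule, learns frequency $k$ within the same number of steps with $1+o(1)$ in place of $1-o(1)$.

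(ii) Every $w\in\mathcal W(\alpha,\alpha)$ satisfies $T(k)\ge k^c$ for some $c>0$ and all large $k$. For every $c'>0$, some staircase rate in this class, with its schedule, learns frequency $k$ within $O(k^{c'})$ steps.

Thus the Sobolev models of Luo et al. (2021) do need polynomially many steps. The exponent, however, can be made arbitrarily small by passing to an equivalent norm.

## 6 Finite Training Data

The constructions also work for the empirical loss, where well-posedness matters. Draw $x_1,\dots,x_n$ independently from $\rho$, put $y_i=f(x_i)$, and run (4) with the empirical measure in place of $\rho$.

**Theorem 5 (finite data).** Let $w$ be a staircase rate with $k_{j+1}/k_j\to\infty$, and build its schedule with $(a/2,2b)$ in place of $(a,b)$. There are constants $r,C,j_0$ with the following property. Let $j\ge j_0$, $\delta\in(0,1)$, $\rho\in\mathcal D(a,b)$ and
$$n\ge Ck_j^d\log(k_j/\delta).$$
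With probability at least $1-\delta$, simultaneously for all $f\in B_{k_j}$,
$$\|h_t-f\|_\rho\le\varepsilon\|f\|_\rho\qquad\text{at }t=rN_j.$$
If $\mathcal C_j$ is repeated from then on, this bound holds at the end of every cycle, and these iterates converge to the minimizer of (1).

**Example 1.** Take $k_j=\exp(\exp\sqrt j)$. Then $k_{j+1}=k_j^{1+o(1)}$ and $w(k)=k^{-\alpha+o(1)}$, and (5) gives $\log N_j=O(j^{3/2})$. For fixed $\delta$, this single model learns $B_k$ from
$$k^{d+o(1)}\text{ samples in }\exp\big(O((\log\log k)^3)\big)\text{ steps.}$$
The sample exponent is optimal, because with fewer than $\dim B_k$ samples some non-zero $f\in B_k$ vanishes on all of them.

**Example 2.** The construction of Theorem 1, with $(a/2,2b)$ in place of $(a,b)$, learns $B_k$ in $O((\log k)^4)$ steps from $\exp(O((\log k)^2))$ samples.

## 7 Conclusion

The upper limit on the decaying rate imposes a polynomial training time, but this bound does not extend to the number of gradient steps. What well-posedness forces is a polylogarithmic number of steps, with exponent exactly $4$ in every dimension.

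These are asymptotic statements about the LFP model, in exact arithmetic and for densities on the torus that are bounded above and below. The lower bounds concern the population loss and methods that combine gradients linearly. They do not cover coordinate-wise adaptive methods or data-dependent preconditioners. We leave open the optimal number of steps when the density vanishes on part of the domain.

## References

- N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. *ICML*, 2021.
- O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.
- R. Basri, D. Jacobs, Y. Kasten, S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*, 2019.
- R. Basri, M. Galun, A. Geifman, D. Jacobs, Y. Kasten, S. Kritchman. Frequency bias in neural networks for input of non-uniform density. *ICML*, 2020.
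- M. Chrobak, C. Kenyon, J. Noga, N. Young. Incremental medians via online bidding. *Algorithmica* 50, 2008.
- S. Gal. *Search Games*. Academic Press, 1980.
- C. W. Gear, I. G. Kevrekidis. Telescopic projective methods for parabolic differential equations. *J. Comput. Phys.* 187, 2003.
- B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, F. Pedregosa. Super-acceleration with cyclical step-sizes. *AISTATS*, 2022.
- J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. *COLT*, 2022. Theorem numbering from arXiv:2111.03137.
- T. Luo, Z. Ma, Z.-Q. J. Xu, Y. Zhang. On the exact computation of linear frequency principle dynamics and its generalization. arXiv:2010.08153, 2020.
- T. Luo, Z. Ma, Z. Wang, Z.-Q. J. Xu, Y. Zhang. An upper limit of decaying rate with respect to frequency in linear frequency principle model. arXiv:2105.11675, 2021.
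- S. Ma, M. Belkin. Diving into the shallows: a computational perspective on large-scale shallow learning. *NeurIPS*, 2017.
- S. Oymak. Provable super-convergence with a large cyclical learning rate. *IEEE Signal Process. Lett.* 28, 2021.
- N. Rahaman et al. On the spectral bias of neural networks. *ICML*, 2019.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
- M. Velikanov, D. Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. arXiv:2202.00992, 2022.
- Y. Wang, Y. Gu. General frequency principle for linear approximation classes. arXiv:2610.41179, 2026.
- Z.-Q. J. Xu, Y. Zhang, T. Luo, Y. Xiao, Z. Ma. Frequency principle: Fourier analysis sheds light on deep neural networks. *Commun. Comput. Phys.* 28, 2020.

## Appendix A. Lemmas

Put $\varepsilon_1=(1+\varepsilon)/2$. In Lemmas 2–4, $w$ is well-posed, $\rho$ is a positive, non-constant Lipschitz density, $a=\min\rho$ and $b=\max\rho$.

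Markov's inequality states that a real polynomial of degree at most $t$ on an interval $I$ satisfies $\max_I|p'|\le2t^2|I|^{-1}\max_I|p|$. We use it in the form
$$|p|\ge\tfrac12\max_I|p|\quad\text{at all points of }I\text{ within }|I|/(4t^2)\text{ of a maximum point of }|p|.\tag{7}$$

**Lemma 1 (residual polynomials).** Fix any $0<a<b$. For $t\ge1$ and $p\in\mathcal P_t$, put $R=4t/(1-\varepsilon_1)$ and
$$G(s)=\sum_z\log(1+s/|z|),$$
where $z$ runs over the complex zeros of $p$ with multiplicity. There are $c_0,C_0>0$, depending only on $a,b,\varepsilon$, such that the following hold.

(i) If $s>0$ and no zero has modulus in $[s/R,Rs]$, then $|p(s)|\ge\frac{1+\varepsilon_1}2e^{G(s)}$.

(ii) If $|p(s_0)|\le\varepsilon_1$ for some $s_0>0$, then $G(s)\ge c_0\log(s/s_0)$ for all $s>0$.

(iii) If, in addition to the hypothesis of (ii), $\mu_1\ge\dots\ge\mu_J>0$ and $|p|\le e^U$ on each $[a\mu_i,b\mu_i]$, then
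$$C_0t\ge\Big(c_0\log\frac{\mu_J}{s_0}-U\Big)\prod_{i<J}\Big(1+\frac1{C_0}\log\frac{\mu_i}{\mu_{i+1}}\Big).$$

*Proof.* We have $p(s)=\prod_z(1-s/z)$. The function $F(s)=sG'(s)=\sum_z s/(s+|z|)$ is non-decreasing and at most $t$. Hence
$$G(s')\ge G(s)+F(s)\log(s'/s)\qquad(s'\ge s>0).\tag{8}$$

1. In (i), each zero has $x=\min(s/|z|,|z|/s)<1/R$, and
$$|1-s/z|\ge\big|1-s/|z|\big|=(1+s/|z|)\frac{1-x}{1+x}\ge(1+s/|z|)(1-2/R).$$
Multiply over the zeros and use $(1-2/R)^t\ge1-2t/R=(1+\varepsilon_1)/2$.

2. Put $c_0=\frac12\log(2-\varepsilon_1)$. If some $|z|\le s_0$, then $F(s_0)\ge\frac12\ge c_0$. Otherwise $G(s_0)\le\sum_z s_0/|z|\le2F(s_0)$. Expanding the product gives
$$1-\varepsilon_1\le|p(s_0)-1|\le e^{G(s_0)}-1,$$
so again $F(s_0)\ge c_0$. Now (8) proves (ii) for $s\ge s_0$. For $s<s_0$ it follows from $G\ge0$.

3. The function
$$x\mapsto\log(1+x)-\frac1{b-a}\int_a^b\log|1-vx|\,dv$$
is continuous on $(0,\infty)$, is $O(x)$ as $x\to0$, and has a finite limit at infinity. It is therefore at most $C_0x/(1+x)$. Take $x=\mu_i/|z|$ and sum over the zeros to get
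$$G(\mu_i)-C_0F(\mu_i)\le\frac1{b-a}\int_a^b\log|p(v\mu_i)|\,dv\le U.$$
Inserting this lower bound for $F$ in (8) yields
$$G(\mu_i)-U\ge\big(G(\mu_{i+1})-U\big)\Big(1+\frac1{C_0}\log\frac{\mu_i}{\mu_{i+1}}\Big).$$
Iterate this inequality. At one end use (ii), and at the other use $G(\mu_1)-U\le C_0F(\mu_1)\le C_0t$. ∎

**Lemma 2 (a hard target).** Let $k,Q\ge1$ be integers. Let $S$ be a non-empty set of at most $Q$ eigenvalues of $A$, each at least $4bQw(k)$. Then there are $p\in\mathcal P_{T(k)}$ and $s_0\in(0,bw(k)]$ with
$$|p(s_0)|\le\varepsilon_1,\qquad\max_S|p|\le C\sqrt Q,$$
where $C$ depends only on $\varepsilon$.

*Proof.* Choose an eigenfunction $\varphi_s$ with $\|\varphi_s\|_\rho=1$ for each $s\in S$. Set $\varphi=Q^{-1/2}\sum_{s\in S}\varphi_s$ and $u=\varphi-\Pi_k\varphi$. By monotonicity of $w$ and (2),
$$\|u\|_\rho^2\le bw(k)\|\varphi\|_w^2\le\frac{bw(k)}{\min S}\le\frac1{4Q}.$$
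Fix $\kappa\in(0,1)$ with $\varepsilon(1+2\kappa)<\varepsilon_1(1-\kappa)$. With $f_0$ from (3), consider
$$f=f_0+\kappa\Pi_k\varphi=f_0+\kappa\varphi-\kappa u\in B_k.$$
Since $\|f\|_\rho\le1+2\kappa$, there is $p\in\mathcal P_{T(k)}$ with $\|p(A)f\|_\rho\le\varepsilon(1+2\kappa)$.

The spectral projection of $f$ onto $(0,bw(k)]$ has norm at least $1-\kappa$. Hence $|p(s_0)|\le\varepsilon_1$ at some eigenvalue $s_0$ in that interval. For $s\in S$ we have $\langle f,\varphi_s\rangle_\rho\ge\kappa/(2\sqrt Q)$, so $|p(s)|\le2\sqrt Q/\kappa$. ∎

**Lemma 3 (number of scales).** For an integer $k\ge1$ and $t=\max(T(k),2)$, the numbers $\ell(0),\dots,\ell(k)$ can be covered by $Ct\log t$ unit intervals.

*Proof.* Let $R$ be as in Lemma 1, and put $s_*=t^{C_1}w(k)$ with a large constant $C_1$. Suppose that $t+1$ eigenvalues are at least $s_*$ and are pairwise separated by factors greater than $R^2$. Apply Lemma 2 to them, with $Q=t+1$.

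If one of them, $s$, had no zero of $p$ with modulus in $[s/R,Rs]$, then Lemma 1(i) and (ii) would give
$$C\sqrt{t+1}\ge|p(s)|\ge\tfrac12(t^{C_1}/b)^{c_0}.$$
This is false for large $C_1$. The intervals $[s/R,Rs]$ are disjoint, so $p$ has $t+1$ zeros, a contradiction.

A maximal separated family therefore has at most $t$ members. Thus the logarithms of the eigenvalues in $[s_*,\infty)$ lie in $t$ intervals of length $4\log R$. By (2), for each integer $0\le k'\le k$ there is an eigenvalue in $[aw(k'),bw(k')]$. This covers the values $\ell(k')$ with $aw(k')\ge s_*$ by $O(t\log t)$ unit intervals. The remaining $w(k')$ lie in $[w(k),s_*/a]$, which has logarithmic length $O(\log t)$. ∎

**Lemma 4 (the spectrum fills bands).** Assume (F). For every large $m$ there is an integer $\bar k_m\in[2^m,2^{m+1}]$ such that, with $\mu=w(\bar k_m)$, every point of $[a\mu,b\mu]$ lies within $C2^{-m/10}\mu$ of an eigenvalue of $A$.

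*Proof.*

1. Let $D=\lceil2^{m/5}\rceil$. The interval $[2^m,2^{m+1}]$ contains at least $c2^{4m/5}$ blocks of length $(d+1)D$ with integer endpoints and disjoint interiors. Consider the blocks on which $\ell$ increases by more than $1/D$. By monotonicity, the values of $\ell$ at their left endpoints are $1/D$-separated. By (F), there are at most $(D+1)2^{(m+1)/4}=O(2^{9m/20})$ such blocks. Hence $\ell$ varies by at most $1/D$ on some block, which we write as $[\bar k_m-D,\bar k_m+dD]$.

2. Let $\Phi(x)=\sum_{\|\xi\|_\infty\le D}e^{2\pi i\xi\cdot x}$. For $y\in\mathbb T^d$, put
$$g(x)=\Phi(x-y)\cos(2\pi\bar k_mx_1),$$
where $x_1$ is the first coordinate of $x$. The moduli of all frequencies of $g$ lie in the chosen block, so
$$\|W^{-1}g-\mu^{-1}g\|\le CD^{-1}\mu^{-1}\|g\|.$$
Since $\bar k_m>D$, we have $\|g\|^2=\|\Phi\|^2/2$. The one-dimensional Dirichlet kernel has squared norm $2D+1$ and is bounded by $1/(2|x|)$ on $[-\frac12,\frac12]$. Thus $\|\operatorname{dist}(\cdot,y)\,g\|\le CD^{-1/2}\|g\|$.

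3. We have $A^{-1}g=\rho^{-1}W^{-1}g$, and $1/\rho$ is Lipschitz. Step 2 therefore gives
$$\big\|A^{-1}g-(\mu\rho(y))^{-1}g\big\|_\rho\le CD^{-1/2}\mu^{-1}\|g\|_\rho.$$
Expanding in eigenfunctions, we find an eigenvalue $s$ with $|s^{-1}-(\mu\rho(y))^{-1}|\le CD^{-1/2}\mu^{-1}$. For large $m$ this implies $|s-\mu\rho(y)|\le CD^{-1/2}\mu$. Finally, $\rho$ takes every value in $[a,b]$. ∎

**Lemma 5 (the exponent four).** Let $\nu\ge1$, and let $\ell_m$ be non-decreasing with $\ell_m\ge m/2$ for large $m$. Suppose that, for a fixed $C$ and all large $M$, inequality (6) holds with $t=\lceil M^\nu\rceil$ whenever $C\log t\le m_1<\dots<m_J<M$. Then $\nu\ge4$.

*Proof.*

1. Taking $J=1$ and $m_1=M-1$ gives $\ell_M-\ell_{M-1}=O(M^\nu)$. Hence $\ell_M\le M^{\nu+2}$ for large $M$.

2. Start from a large $M_1$. Put $y_j=\ell_{M_j}$, and let $M_{j+1}$ be the first later index at which $\ell_m\ge2y_j$. Minimality gives $(M_{j+1}-1)/2<2y_j$. Consequently
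$$M_{j+1}\le5y_j,\qquad2y_j\le y_{j+1}\le(5y_j)^{\nu+2}.$$
So $x_j=\log y_j$ increases to infinity, and $x_{j+1}/x_j$ is bounded.

3. Fix $r\ge1$. Apply (6) with $M=M_{j+1}$ and the indices $M_{j-r-1},\dots,M_j$. They are allowed for large $j$, because
$$\log t=O(x_j)=O_r(x_{j-r-1})=O_r(\log M_{j-r-1}).$$
Each difference $y_i-y_{i-1}$ is at least $y_i/2$, and the first factor in (6) is at least $y_{j+1}/4$ for large $j$. Taking logarithms and using $M_{j+1}\le5y_j$, we obtain
$$\sum_{i=-1}^r\frac{x_{j-i}}{x_j}\le\nu+\frac{O_r(1)}{x_j}\qquad(j\ge j_r).\tag{9}$$

4. Choose a subsequence, independent of $r$, along which $x_N^{1/N}\to q\in[1,\infty)$. For $-1\le i\le r$, telescoping and monotonicity give
$$\prod_{j=j_r}^N\frac{x_{j-i}}{x_j}\ge c_rx_N^{-i}$$
with $c_r>0$. Average (9) over $j_r\le j\le N$, and apply the arithmetic–geometric mean inequality for each $i$. Along the subsequence, this yields $\sum_{i=-1}^rq^{-i}\le\nu$. Since $r$ is arbitrary, $q>1$ and
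$$\nu\ge\frac{q^2}{q-1}=4+\frac{(q-2)^2}{q-1}\ge4.\qquad∎$$

## Appendix B. Proof of Proposition 1

1. Let $q_j(s)$ be the product of $1-\eta s$ over the steps $\eta$ of $\mathcal C_j$, and let $I_i=[a\lambda_i,b\lambda_i]$. We claim that
$$0\le q_j\le1\ \text{ on }[0,b\lambda_j],\qquad|q_j|\le\theta\frac{\lambda_j}{\lambda_i}\ \text{ on }I_i\quad(i\le j).\tag{10}$$
On $[0,b\lambda_j]$ every factor lies in $[0,1]$, and on $I_j$ the last factor is at most $\theta$. This proves the first assertion and the case $i=j$.

   For the other cases we use induction and the identity $q_{j+1}(s)=q_j(s)^{L_j}\big(1-s/(b\lambda_{j+1})\big)$. By definition, $L_j\ge2$ and $\theta^{L_j-1}\le(\lambda_{j+1}/\lambda_j)^2$. On $I_i$ with $i\le j$, it follows that
$$|q_{j+1}|\le\theta^{L_j}\Big(\frac{\lambda_j}{\lambda_i}\Big)^2\frac{\lambda_i}{\lambda_{j+1}}\le\theta\frac{\lambda_{j+1}}{\lambda_i}.$$

2. By (2), the eigenvalues of $A$ lie in $E=\bigcup_iI_i$. By (10), every $|q_j|$ is at most $1$ on $E$. Let $p_t$ be the polynomial of the first $t$ steps. If $N_J\le t<N_{J+1}$, induction on $J$ shows that these steps consist of $\lfloor t/N_J\rfloor$ copies of $\mathcal C_J$ followed by complete cycles of lower order. Hence
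$$|p_t|\le|q_J|^{\lfloor t/N_J\rfloor}\le1\quad\text{on }E,$$
which gives $\|h_t-f\|_\rho\le\|f\|_\rho$.

3. Let $t\ge rN_j$, so that $J\ge j$. If $J=j$, then (10) gives $sp_t(s)^2\le b\theta^{2r}\lambda_j$ on $I_i$ for $i\le j$, and $sp_t(s)^2\le b\lambda_{j+1}$ on the other intervals. If $J>j$, it gives $sp_t(s)^2\le b\lambda_J\le b\lambda_{j+1}$ on all of $E$. By (2),
$$\|p_t(A)f\|_\rho^2\le b\max(\theta^{2r}\lambda_j,\lambda_{j+1})\|f\|_w^2.$$
For $f\in B_{k_j}$ we have $\|f\|_w^2\le\|f\|_\rho^2/(a\lambda_j)$, and the result follows. ∎

## Appendix C. Proof of Theorem 1

Let $\Lambda\ge3+2\alpha b/a$, and define $\log k_j=\Lambda^{2^j-1}$. Take $\Lambda$ so large that $\lambda_{j+1}/\lambda_j\le a\varepsilon^2/b$ for all $j$. For $j\ge2$, (5) gives
$$N_j\le\prod_{i=2}^j\Lambda\log k_i=\Lambda^{2^{j+1}-4}=(\log k_{j-1})^4.$$
Given $k\ge3$, let $j$ be the least index with $k\le k_j$. Then $N_j\le(\log k)^4$, including when $j=1$. The integer $r=\lceil\frac b{2a}\log\frac b{a\varepsilon^2}\rceil$ satisfies $\theta^{2r}\le a\varepsilon^2/b$, so Proposition 1 proves the theorem. The same computation gives $N_j\le(\log k_j)^2$, as used in Remark 1. ∎

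## Appendix D. Proof of Proposition 2

1. Put $\ell_m=\ell(\bar k_m)$ for large $m$, with $\bar k_m$ from Lemma 4, and $\ell_m=\ell(2^m)$ otherwise. For large $C$, only indices of the first kind occur in (6). Write $\mu_i=e^{-\ell_{m_i}}$. We may assume that the first factor in (6) is positive, so that $\mu_J\ge t^Cw(\bar k_M)$.

2. Divide each $[a\mu_i,b\mu_i]$ into $4t^2$ equal subintervals. Since $m_i\ge C\log t$, Lemma 4 places an eigenvalue in each subinterval once $C$ is large. Select one from each, and call the resulting set $S$. Since $J\le M\le t$, we have $|S|\le Q:=4t^3$. Also $\min S\ge at^Cw(\bar k_M)\ge4bQw(\bar k_M)$ for large $C$.

3. Apply Lemma 2 with $k=\bar k_M\le2^{M+1}$. It gives $p\in\mathcal P_t$ and $s_0\le be^{-\ell_M}$ with $|p(s_0)|\le\varepsilon_1$ and $\max_S|p|=O(t^{3/2})$. By (7), $|p|\le t^{C_1}$ on every $[a\mu_i,b\mu_i]$, where $C_1$ depends only on $\varepsilon$. Lemma 1(iii) now yields
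$$C_0t\ge\big(c_0(\ell_M-\ell_{m_J}-\log b)-C_1\log t\big)\prod_{i<J}\Big(1+\frac{\ell_{m_{i+1}}-\ell_{m_i}}{C_0}\Big).$$
Dividing by $c_0$ gives (6) for all sufficiently large $C$. ∎

## Appendix E. Proof of Theorem 2

Suppose that the upper limit is less than $4$. Then there is $\nu\in[1,4)$ with $T(2^{M+1})\le M^\nu$ for all large $M$. Lemma 3 implies (F), so Proposition 2 gives (6) with $t=\lceil M^\nu\rceil$.

The sequence $\ell_m$ is non-decreasing. Monotonicity of $w$ gives $kw(k)\le\sum_\xi w(|\xi|)<\infty$ for integers $k$. Hence $\ell_m\ge m\log2-O(1)\ge m/2$ for large $m$. Lemma 5 gives $\nu\ge4$, a contradiction. ∎

## Appendix F. Proof of Theorem 3

Suppose that the upper limit is less than $4$. Put $P_m=p_{2^m}$, and choose $\nu\in[1,4)$ and $m_0\ge2$ with $\deg P_m\le t_m:=\lceil m^\nu\rceil$ for $m\ge m_0$.

1. Fewer than $2^m$ eigenvalues of $A$ exceed $2^{-m}\operatorname{tr}A$. So some unit vector $f_m\in V_{2^m}$ has its spectral measure $\sigma_m$ supported in $[0,2^{-m}\operatorname{tr}A]$. Since $\int P_m^2\,d\sigma_m\le\varepsilon^2$, the set $Z_m=\{s\ge0:|P_m(s)|\le\varepsilon_1\}$ has measure at least $1-\varepsilon^2/\varepsilon_1^2>0$.

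   This set excludes $0$. By Lemma 1(i), it is covered by $O(t_m\log t_m)$ intervals of the form $[\mu,\sqrt\omega\mu]$. One of them, with left endpoint $\mu_m$, meets $Z_m$ in measure at least $c/t_m^2$. In particular, $\mu_m\le2^{-m}\operatorname{tr}A$, and $|P_m|\le\varepsilon_1$ somewhere in $[\mu_m,\sqrt\omega\mu_m]$.

2. For $M\ge m$ we have $f_m\in V_{2^M}$, so
$$\int\int_1^\omega P_M(vs)^2\,\frac{dv}v\,d\sigma_m(s)\le\log\omega.$$
If $s\in[\mu_m,\sqrt\omega\mu_m]$, then $[s,\omega s]$ contains $I'_m:=[\sqrt\omega\mu_m,\omega\mu_m]$. Hence $\int_{I'_m}P_M(u)^2\,du/u\le Ct_m^2$. By (7), $\max_{I'_m}|P_M|\le Ct_M^2$.

3. Define $\ell_m=\max_{m_0\le m'\le m}\log(1/\mu_{m'})$. This sequence is non-decreasing and is at least $m/2$ for large $m$. We verify (6) with $t=t_M$, and may assume that its first factor is positive. Then the maximum defining $\ell_M$ is attained at an index $M'\in(m_J,M]$.

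   The polynomial $P_{M'}$ belongs to $\mathcal P_t$. By step 1, its modulus is at most $\varepsilon_1$ at some $s_0\in(0,\sqrt\omega e^{-\ell_M}]$. By step 2, it is bounded by $Ct^2$ on each $[\sqrt\omega e^{-\ell_{m_i}},\omega e^{-\ell_{m_i}}]$. Lemma 1(iii), with $(\sqrt\omega,\omega)$ in place of $(a,b)$, gives (6). Lemma 5 now contradicts $\nu<4$. ∎

## Appendix G. Proof of Theorem 4

1. *Upper bound in (i).* Let $R=\beta/\alpha$ and $k_j=\exp(R^j)$. On $(k_{j-1},k_j]$ we have $w(k)=k_j^{-\alpha}=k_{j-1}^{-\beta}\in[k^{-\beta},k^{-\alpha}]$, so $w\in\mathcal W(\alpha,\beta)$. By (5),
$$\log N_j\le\tfrac12j^2\log R+O(j).$$
The least $j$ with $k\le k_j$ is $\log\log k/\log R+O(1)$. Since $\lambda_{j+1}/\lambda_j\to0$, Proposition 1 applies with a fixed $r$.

2. *Upper bound in (ii).* Let $k_j=\Lambda^j$, where $\Lambda$ is so large that
$$3+\frac{2\alpha b}a\log\Lambda\le\Lambda^{c'},\qquad\Lambda^{-\alpha}\le\frac{a\varepsilon^2}b.$$
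Then $w\in\mathcal W(\alpha,\alpha)$ and $N_j\le k_{j-1}^{c'}$ for $j\ge2$. Apply Proposition 1.

3. *Preparation for the lower bounds.* For $w\in\mathcal W(\alpha,\beta)$ we have $\ell(k)=O(\log k)$, so (F) holds. The sequence in Proposition 2 satisfies
$$\alpha m\log2-O(1)\le\ell_m\le\beta m\log2+O(1).\tag{11}$$
For large $k$, define $M$ by $2^{M+1}\le k<2^{M+2}$, and put $t=\max(T(k),M)$. Both claimed bounds eventually exceed $M$, so it suffices to prove them for $t$. Below, $C$ is the constant in (6).

4. *Lower bound in (i).* Fix $R>\beta/\alpha$. We may assume that $\log t\le(\log M)^3$. Let $J$ be the largest integer with $MR^{-J}\ge(\log M)^4$. In (6), use the indices $\lfloor MR^{-i}\rfloor$, $1\le i\le J$, arranged in increasing order. By (11),
$$\ell_{\lfloor MR^{-(i-1)}\rfloor}-\ell_{\lfloor MR^{-i}\rfloor}\ge(\alpha R-\beta)MR^{-i}\log2-O(1)\ge cMR^{-i}.$$
The term $C\log t$ in the first factor is $o(M)$. Since $J=(1+o(1))\log M/\log R$,
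$$\log(Ct)\ge\sum_{i=1}^J\log(cMR^{-i})=(1+o(1))\frac{(\log M)^2}{2\log R}.$$
Now use $\log M=\log\log k+O(1)$ and let $R\downarrow\beta/\alpha$.

5. *Lower bound in (ii).* By (11) with $\beta=\alpha$, there is an integer $\Delta$ with $\ell_{m+\Delta}-\ell_m\ge C$ for all large $m$. If $C\log t>M/4$, the claim already holds. Otherwise, use in (6) a maximal progression of integers with difference $\Delta$ in $[M/4,M/2]$. The first factor is at least $(\frac\alpha2\log2-\frac14)M-O(1)\ge1$, because $\alpha>1$. Every other factor is at least $2$. Thus $Ct\ge2^{M/(4\Delta)-O(1)}$, which gives $t\ge k^c$. ∎

## Appendix H. Proof of Theorem 5

Write $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$. Put $\kappa=a\varepsilon^2/(3b)$ and $\tau=\kappa\lambda_j$. For the modified schedule, $\theta=1-a/(4b)$. Choose $r$ with $\theta^{2r}\le\kappa$. For large $j$ we have $\lambda_{j+1}\le\tau$ and $L_j\ge r$, so the first $rN_j$ steps are $r$ copies of $\mathcal C_j$.

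1. *Concentration.* We show that, with probability at least $1-\delta$,
$$\big|\|g\|_n^2-\|g\|_\rho^2\big|\le\frac a4\big(\|g\|^2+\tau\|g\|_w^2\big)\qquad\text{for all }g\in H_w.\tag{12}$$
The functions
$$\psi_\xi(x)=\Big(\frac{w(|\xi|)}{w(|\xi|)+\tau}\Big)^{1/2}(\cos2\pi\xi\cdot x+\sin2\pi\xi\cdot x)$$
form an orthonormal basis for the squared norm $\|g\|^2+\tau\|g\|_w^2$. With $\psi=(\psi_\xi)_\xi$, inequality (12) says that the sample mean of $\psi\psi^\top$ is within $a/4$ of its expectation in operator norm. We have $\mathbb E\psi\psi^\top\preceq bI$ and
$$|\psi(x)|^2\le2\sum_\xi\min(1,|\xi|^{-\alpha}/\tau)\le Q:=Ck_j^d.$$

   Let $\psi'$ retain only the coordinates with $|\xi|\le k_*$. Then $|\psi-\psi'|^2\le C\tau^{-1}k_*^{d-\alpha}$. Taking $k_*$ to be a sufficiently large fixed power of $k_j$, we obtain, at every point,
$$\|\psi\psi^\top-\psi'\psi'^\top\|\le2\sqrt Q\,|\psi-\psi'|\le a/16.$$
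It remains to bound the deviation for $\psi'$ by $a/8$.

   The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4, applied with both signs) states that independent, centered, symmetric $D\times D$ matrices with $\|X_i\|\le Q$ and $\|\sum_i\mathbb EX_i^2\|\le\sigma^2$ satisfy
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge u\Big)\le2D\exp\Big(-\frac{u^2}{2\sigma^2+2Qu/3}\Big).$$
Apply it to $X_i=\psi'(x_i)\psi'(x_i)^\top-\mathbb E\psi'\psi'^\top$, with $\sigma^2=nbQ$, $u=na/8$ and $D\le k_j^C$. The failure probability is at most $2k_j^C\exp(-cn/k_j^d)$, which is at most $\delta$ under the assumed bound on $n$.

2. *The empirical spectrum.* The empirical operator $A_n$ is self-adjoint and of finite rank on $H_w$, with $\langle A_ng,g\rangle_w=\|g\|_n^2$. By (12) and the min–max principle, its $l$-th eigenvalue lies in
$$\Big[\frac{3a}4w_l-\frac{a\tau}4,\ \frac{5b}4w_l+\frac{a\tau}4\Big].$$
Since $\lambda_{j+1}\le\tau\le\lambda_j$, its spectrum is contained in
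$$[0,2b\tau]\cup\bigcup_{i\le j}[a\lambda_i/2,\,2b\lambda_i].$$

3. *The error.* After $r'\ge r$ cycles, the residual is $g=q_j(A_n)^{r'}f$. By (10), applied with $(a/2,2b)$, we have $|q_j(s)|\le1$ and $sq_j(s)^{2r'}\le2b\tau$ on the spectrum. Therefore
$$\|g\|_w\le\|f\|_w,\qquad\|g\|_n^2\le2b\tau\|f\|_w^2.$$
Using (12) and $a\|g\|^2\le\|g\|_\rho^2$, we get $\frac34\|g\|_\rho^2\le(2b+\frac a4)\tau\|f\|_w^2$. For $f\in B_{k_j}$ it follows that
$$\|g\|_\rho^2\le3b\tau\|f\|_w^2\le\frac{3b\kappa}a\|f\|_\rho^2=\varepsilon^2\|f\|_\rho^2.$$

4. *The limit.* At each non-zero eigenvalue of $A_n$ we have $|q_j|<1$. As $r'\to\infty$, the residual therefore converges in $H_w$ to the orthogonal projection of $f$ onto
$$\ker A_n=\{g:g(x_1)=\dots=g(x_n)=0\}.$$
The iterates at the ends of the cycles converge to the component of $f$ orthogonal to this kernel, which is the minimizer of (1). ∎
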